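# MINIMAX ESTIMATION OF A QUADRATIC FUNCTIONAL OF A GAUSSIAN VARIANCE MIXTURE FROM INDIRECT OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y=X+\varepsilon$, where the noise is independent of $X$ and has a known density. We study the estimation of $\int f^2$ from $n$ copies of $Y$ when the density $f$ of $X$ is a mixture of centred Gaussian densities. For mixtures in a Sobolev-Hermite ball of regularity $s$, the minimax quadratic risk has order $n^{-2s/(s+\gamma)}\vee n^{-1}$ under ordinary smooth noise of order $\gamma>1/2$, given a condition on the derivatives of its characteristic function. It has order $(\log n)^{-4s/\delta-2s}$ under super smooth noise of order $\delta$ with a finite moment of some positive order. For mixing variances in $[a,b]$, $0<a<b<\infty$, and Gaussian noise of variance $\mu$, we determine the risk up to constants for every $\mu$. When $\mu>a$ it has order $n^{-\omega}(\log n)^{\omega/2-1}$, where $\omega$ is a ratio of elliptic integrals and exceeds the exponent obtained by Fourier cut-off.

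**Key words:** Deconvolution; Gaussian variance mixture; Hermite basis; Lower bound; Quadratic functional.

## 1. Introduction

**Bibliographical context.** We observe
$$Y_k=X_k+\varepsilon_k,\qquad k=1,\dots,n.\tag{1}$$
All the variables $X_k,\varepsilon_k$ are independent. The $X_k$ have an unknown density $f$ and the $\varepsilon_k$ have a known density $f_\varepsilon$. The quantity of interest is $\theta(f)=\int f^2$.

Sacko (2024) estimates $\theta(f)$ by projection on the Hermite basis. On a Sobolev-Hermite ball of regularity $s$, the resulting bound on the quadratic risk is $n^{-8s/(4s+4\gamma+1)}\vee n^{-1}$ for ordinary smooth noise and $(\log n)^{-4s/\delta}$ for super smooth noise. These are the minimax rates found by Butucea (2007) on ordinary Sobolev balls.

Section 3.2 of Sacko (2024) ends by observing that faster rates are available for Gaussian variance mixtures, a class considered for density estimation by Belomestny et al. (2019) and Sacko (2020). For a Gaussian signal of variance $a$ and Gaussian noise of variance $\mu$, it gives the bound $n^{-a/(a+\mu)}$. For mixtures with variances at least $a$, the best bounds we know follow from Theorems 3 and 4 of Butucea (2007). On the quadratic scale they are $n^{-1}$ if $\mu<a$ and $n^{-2a/(a+\mu)+o(1)}$ otherwise. The lower bounds of that paper do not cover the second case.

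Variance mixtures include the Gaussian, Laplace and Cauchy densities, that is, three of the four test densities of Sacko (2024). They are also a standard model for the signal in empirical Bayes analysis (Stephens, 2017). We ask how far the rates above can be improved for them.

**Contributions.** We prove the following results.

- For mixtures in a Sobolev-Hermite ball and ordinary smooth noise with $\gamma>1/2$, the elbow moves from $s=\gamma+1/4$ to $s=\gamma$. The lower bound uses a condition on the derivatives of the characteristic function of the noise (Theorem 3.1).
- On the same class, the super smooth rate improves by the factor $(\log n)^{-2s}$. No further gain is possible if the noise has a moment of positive order (Theorem 3.2).
- For variances in $[a,b]\subset(0,\infty)$ and Gaussian noise, we find the exact rate, including its logarithmic factor (Theorem 3.3). For $\mu>a$ we also find the best exponent that holds for all noises with the same Gaussian Fourier decay (Theorem 3.4).

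Several ideas come from elsewhere. Polynomial approximation and moment matching were used to estimate functionals by Lepski et al. (1999) and Cai and Low (2011). Polynomial methods for mixtures appear in Rebafka and Roueff (2010) and Kim (2014). Polyanskiy and Wu (2019) derive minimax exponents by complex analysis. The role of harmonic measure in analytic continuation is classical (see Trefethen, 2020), and Brown and Grabovsky (2024) study deterministic extrapolation of completely monotone functions. The basis in Section 5.4 is of the type introduced by Erokhin (1968).

**Organization of paper.** Section 2 defines the classes and the estimators. Section 3 states the rates, and Section 4 lists some remaining questions. Proofs are in Section 5. The Appendix states the standard results that they use.

## 2. Mixtures and regularity spaces, methodology

### 2.1. Mixtures and regularity spaces

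**2.1.1. Notation.** We write $g^*(u)=\int e^{iux}g(x)dx$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $\mathbb L^2(\mathbb R)$. For a signed measure, $\|\nu\|$ is the total mass of $|\nu|$. Constants in $\lesssim$ and $\asymp$ may depend on the class and the noise, but not on $n$ or $f$. All bounds are for $n$ large enough. The minimax risk on a class $\mathcal F$ is
$$R_n(\mathcal F)=\inf_{\hat\theta}\sup_{f\in\mathcal F}\mathbb E\big[(\hat\theta-\theta(f))^2\big].$$

**2.1.2. The Hermite basis.** Let $\phi_t$ be the $\mathcal N(0,t)$ density and let $(h_j)$ be the Hermite polynomials, orthonormal for the weight $\phi_1$. The Hermite basis of $\mathbb L^2(\mathbb R)$ is $\varphi_j(x)=\pi^{-1/4}h_j(\sqrt2x)e^{-x^2/2}$, and we set $a_j(g)=\langle g,\varphi_j\rangle$.

Put $c_j=4^{-j}\binom{2j}{j}\asymp(1+j)^{-1/2}$, so that $\sum_j c_jx^j=(1-x)^{-1/2}$. Then
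$$\int h_{2j}\phi_t=\sqrt{c_j}\,(t-1)^j,\qquad a_{2j}(\phi_t)=\frac{\sqrt{c_j}}{\pi^{1/4}\sqrt{1+t}}\Big(\frac{t-1}{t+1}\Big)^j,\tag{2}$$
and the odd coefficients vanish. The first identity follows from the generating function of the $h_j$. The second follows from the first, since $\phi_t(x)e^{-x^2/2}=(1+t)^{-1/2}\phi_{t/(1+t)}(x)$.

**2.1.3. Regularity spaces.** For $s,L>0$, set $|g|_s^2=\sum_j j^sa_j(g)^2$. The Sobolev-Hermite ball is $W_H^s(L)=\{g\in\mathbb L^2:|g|_s^2\le L\}$. Write $f_\nu=\int\phi_t\,d\nu(t)$.

**Definition 2.1.** A *variance mixture* is a density $f_\Pi$, where $\Pi$ is a probability measure on $(0,\infty)$. For $0<a<b<\infty$, let
$$\mathcal M^s(L)=\{f_\Pi: f_\Pi\in W_H^s(L)\},\qquad \mathcal G(a,b)=\{f_\Pi:\Pi([a,b])=1\}.$$

**2.1.4. Assumptions on the noise.** The usual condition is
$$|f_\varepsilon^*(u)|^{-2}\asymp(1+u^2)^\gamma e^{\mu|u|^\delta},\qquad u\in\mathbb R,\tag{3}$$
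with $\gamma\ge0$. The noise is *ordinary smooth* if $\mu=0$ and *super smooth* if $\mu,\delta>0$. The $\mathcal N(0,\mu)$ law has $\gamma=0$ and $\delta=2$. The next two conditions serve only in lower bounds.

- **(A1)** For some integer $q>(s+1)/2$, $f_\varepsilon^*$ is of class $C^q$ and its derivatives of order at most $q$ are $O((1+|u|)^{-\gamma})$.
- **(A2)** $\mathbb E|\varepsilon_1|^\alpha<\infty$ for some $\alpha\in(0,1]$.

Laplace and Gamma noises satisfy (A1) for every $s$. Gaussian and Cauchy noises satisfy (A2).

### 2.2. Methodology

**2.2.1. Projection on few functions.** Given $U\ge1$, let $v_j=2^{-j}U$ and $I_j=(v_j,2v_j]$ for $1\le j\le J$, where $J$ is the first index with $v_J\le1/n$. Let $(e_{jk})_{0\le k\le j^2}$ be a real orthonormal basis of the polynomials of degree at most $j^2$ in $\mathbb L^2(I_j)$. Define
$$\xi_{jk}(y)=\operatorname{Re}\int_{I_j}\frac{e_{jk}(u)e^{iuy}}{f_\varepsilon^*(u)}du,\qquad \hat\theta_1=\frac1{\pi n(n-1)}\sum_{i\ne l}\sum_{j,k}\xi_{jk}(Y_i)\xi_{jk}(Y_l).$$
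If $U$ is a power of $n$, this uses $O(\log^3n)$ coefficients.

**2.2.2. Extrapolation beyond the cut-off.** Fix an even $C^\infty$ function $\chi$ with values in $[0,1]$, supported in $[-1,1]$ and equal to $1$ near $0$. Let $N=\lceil(\log n)/10\rceil$ and define coefficients $p_j$ by
$$P_N(\tau)=\frac4\pi\sum_{j\ge0}\chi\Big(\frac{2j+1}N\Big)\frac{\sin((2j+1)\tau)}{2j+1}=\sin\tau\sum_{0\le j\le N/2}p_j\cos^{2j}\tau.$$
Given $T>0$, set $\Lambda=8N/T^2$ and
$$K(u)=\sqrt\pi\,e^{-\Lambda u^2}\sum_jp_j\frac{(\Lambda u^2)^j}{\Gamma(j+1/2)},\qquad \hat Q(u)=\frac1{n(n-1)}\sum_{i\ne l}\cos\big(u(Y_i-Y_l)\big).$$
The estimator is
$$\hat\theta_2=\frac1{2\pi}\int_{-T}^TK(u)\frac{\hat Q(u)}{|f_\varepsilon^*(u)|^2}\,du.$$
The choice $K=1$ would give the estimator of Butucea (2007). The signed weight $K$ also recovers energy located outside $[-T,T]$.

**2.2.3. Minimum distance.** For $t\in[a,b]$, let $C_\nu(t)=\langle\phi_t,f_\nu\rangle$. For probability measures on $[a,b]$,
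$$\theta(f_{\Pi'})-\theta(f_\Pi)=\int C_{\Pi'-\Pi}\,d(\Pi'+\Pi).\tag{4}$$
Given an estimator $\hat C$ of $C_\Pi$, choose $\hat\Pi$ to minimize $\|C_{\hat\Pi}-\hat C\|_\infty$ within $1/n$, among a fixed countable weakly dense set of probability measures on $[a,b]$. By (4), the estimator $\hat\theta_3=\theta(f_{\hat\Pi})$ satisfies
$$|\hat\theta_3-\theta(f_\Pi)|\le4\|\hat C-C_\Pi\|_\infty+2/n.\tag{5}$$
We construct $\hat C$ in Section 5.5.

## 3. Rates of convergence

### 3.1. Mixtures in a Sobolev-Hermite ball

**Theorem 3.1 (Ordinary smooth noise).** *Let $s,L>0$ and assume (3) with $\mu=0$ and $\gamma>1/2$. With $U=n^{1/(2s+2\gamma)}$,*
$$\sup_{f\in\mathcal M^s(L)}\mathbb E\big[(\hat\theta_1-\theta(f))^2\big]\lesssim n^{-\frac{2s}{s+\gamma}}\vee n^{-1}.$$
*If (A1) also holds, then $R_n(\mathcal M^s(L))\asymp n^{-2s/(s+\gamma)}\vee n^{-1}$.*

**Theorem 3.2 (Super smooth and arbitrary noise).** *Let $s,L>0$.*

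*(i) Assume (3) with $\mu,\delta>0$. With $T=(\log n/(5\mu))^{1/\delta}$,*
$$\sup_{f\in\mathcal M^s(L)}\mathbb E\big[(\hat\theta_2-\theta(f))^2\big]\lesssim(\log n)^{-\frac{4s}\delta-2s}.$$
*If (A2) also holds, then $R_n(\mathcal M^s(L))\asymp(\log n)^{-4s/\delta-2s}$.*

*(ii) For any noise density, fix $T>0$ such that $|f_\varepsilon^*|\ge1/2$ on $[-T,T]$. The maximal risk of $\hat\theta_2$ on $\mathcal M^s(L)$ is then $O((\log n)^{-2s})$. If $f_\varepsilon^*$ has compact support and (A2) holds, then $R_n(\mathcal M^s(L))\asymp(\log n)^{-2s}$.*

The estimator $\hat\theta_2$ depends on neither $s$ nor $L$, so it is adaptive without loss. For Gaussian noise, the exponent of the logarithm doubles.

| | ordinary smooth | super smooth |
|---|---|---|
| Bound on $W_H^s(L)$ (Sacko, 2024) | $n^{-\frac{8s}{4s+4\gamma+1}}\vee n^{-1}$ | $(\log n)^{-4s/\delta}$ |
| Minimax rate on $\mathcal M^s(L)$ | $n^{-\frac{8s}{4s+4\gamma}}\vee n^{-1}$ | $(\log n)^{-4s/\delta-2s}$ |

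Table 1. Quadratic risks. The second line holds under the assumptions of Theorems 3.1 and 3.2(i).

### 3.2. Mixtures with bounded variances

For $0<r<z<1$, let
$$\Omega(r,z)=\int_r^z\frac{dx}{\sqrt{x(x-r)(1-rx)}}\Bigg/\int_r^1\frac{dx}{\sqrt{x(x-r)(1-rx)}}.$$
For $\mu>a$, define
$$\omega=\Omega\Big(\frac{b-a}{b+\mu},\frac{b+a}{b+\mu}\Big),\qquad \omega_-=\Omega\Big(\frac{b-a}{b+a+2\mu},\frac{b+a}{b-a+2\mu}\Big).$$

**Theorem 3.3 (Gaussian noise).** *Let $0<a<b<\infty$ and $\varepsilon_1\sim\mathcal N(0,\mu)$, $\mu>0$. Then*
$$R_n(\mathcal G(a,b))\asymp\begin{cases}n^{-1}&\text{if }\mu<a,\\ n^{-1}\sqrt{\log n}&\text{if }\mu=a,\\ n^{-\omega}(\log n)^{\omega/2-1}&\text{if }\mu>a.\end{cases}$$

The rate in the first line is due to Butucea (2007). The next theorem gives the best exponent that can be deduced from (3) alone.

**Theorem 3.4 (Noise with Gaussian Fourier decay).** *Let $0<a<b<\infty$, $\mu>a$ and $\gamma\ge0$.*

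*(i) For every noise satisfying (3) with $\delta=2$,*
$$R_n(\mathcal G(a,b))\lesssim n^{-\omega_-}(\log n)^{(\gamma+1/2)\omega_--1}.$$

*(ii) For any $\beta\in(0,1)$, the noise defined by*
$$f_\varepsilon^*(u)=e^{-\mu u^2/2}(1+u^2)^{-\gamma/2}\big(1-\beta+\beta e^{-|u|}\big)\tag{6}$$
*satisfies (3) with $\delta=2$, and for this noise $R_n(\mathcal G(a,b))\gtrsim n^{-\omega_-}(\log n)^{-\omega_-/2-1}$.*

**Proposition 3.5.** *For $0<a<b<\infty$ and $\mu>a$,*
$$\frac{2a}{a+\mu}<\frac4\pi\arctan\sqrt{\frac a\mu}\le\omega_-<\omega<1.$$

Thus the Fourier exponent $2a/(a+\mu)$ is never optimal on $\mathcal G(a,b)$ when $\mu>a$. For $(a,b,\mu)=(1,2,10)$ it is about $0.18$, whereas $\omega_-\approx0.53$ and $\omega\approx0.59$.

## 4. Concluding remarks

Theorems 3.1–3.3 give the minimax risks up to constants under their stated assumptions. Three questions remain.

- The estimator $\hat\theta_1$ uses $s$, and $\hat\theta_3$ uses $(a,b)$. We have not determined the cost of adapting to these parameters.
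- The two bounds of Theorem 3.4 differ by a power of $\log n$.
- The tuning constants were chosen to simplify the proofs. Their calibration in finite samples has not been studied.

## 5. Proofs

We write $f_Y=f\star f_\varepsilon$. For two signal densities $f_\pm$, the symbol $\chi^2$ denotes the divergence of $f_+\star f_\varepsilon$ from $f_-\star f_\varepsilon$.

### 5.1. Preliminary results

Every density satisfies $|a_0(f)|\le\pi^{-1/4}$. Hence A.1 gives
$$\int(1+u^2)^sf^*(u)^2du\lesssim1\qquad\text{on }\mathcal M^s(L).\tag{7}$$
By (2) and the bound $\sum_{j\ge1}j^{s-1/2}y^j\lesssim(1-y)^{-s-1/2}$ for $0\le y<1$,
$$|\phi_1|_s=0,\qquad|\phi_t|_s\lesssim t^{-s/2-1/4}+t^{s/2}.\tag{8}$$

On both classes, $R_n\gtrsim1/n$ for every noise. To see this, take $f=(1-p)\phi_t+p\phi_{t'}$, where $(t,t')$ is $(1,2)$ or $(a,b)$ and $p>0$ is small. Since $\langle\phi_t,\phi_{t'}\rangle=(2\pi(t+t'))^{-1/2}$, we have $d\theta/dp=2\langle f,\phi_{t'}-\phi_t\rangle<0$. Replacing $p$ by $p+n^{-1/2}$ gives $\chi^2\lesssim1/n$, and A.2 applies.

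The following lemma provides the other lower bounds on $\mathcal M^s(L)$.

**Lemma 5.1.** *Let $f_0$ be a variance mixture with $|f_0|_s\le\sqrt L/2$. Let $N\ge2$ be an integer and $U\ge\sqrt N$. There are $f_\pm\in\mathcal M^s(L)$ with $f_\pm\ge f_0/2$ and*
$$\theta(f_+)-\theta(f_-)\gtrsim U^{-2s},\qquad(f_+-f_-)^*(u)=U^{-s-1/2}H_N(u/U).$$
*Here $H_N$ is a Schwartz function not depending on $U$, and $|H_N(v)|\lesssim1\wedge(eNv^2)^N$. The constants do not depend on $N$ or $U$.*

*Proof.* Let $\mathcal T=\{2,3\}\cup\{1,4,\dots,N^2\}$. Define a signed measure $\nu$ on $\mathcal T$ by the partial fraction expansion
$$\int\frac{d\nu(t)}{t+y}=\prod_{t\in\mathcal T}\Big(1+\frac yt\Big)^{-1},\qquad\text{that is,}\quad\nu(\{t\})=t\prod_{t'\in\mathcal T\setminus\{t\}}\Big(1-\frac t{t'}\Big)^{-1}.\tag{9}$$
In particular $\nu(\{1\})\ge1$. For $1\le j\le N$,
$$\prod_{i\le N,\ i\ne j}\Big|1-\frac{j^2}{i^2}\Big|=\frac{(N+j)!\,(N-j)!}{2\,(N!)^2}\ge\frac12.$$
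Thus $|\nu(\{j^2\})|\le12j^2/|(j^2-2)(j^2-3)|$, which is summable in $j$. The masses at $2$ and $3$ are bounded too, because $\prod_{i\ge1}(1-t/i^2)\neq0$ for these two values of $t$. So $\|\nu\|$ is bounded uniformly in $N$.

The first product in (9) is $O(y^{-N-2})$ at infinity, so the moments of $\nu$ of orders $0,\dots,N$ vanish. Taylor's formula and $N!\ge(N/e)^N$ give
$$\Big|\int e^{-tv^2/2}d\nu(t)\Big|\le\|\nu\|\,\big(1\wedge(eNv^2)^N\big).$$
Next, use the identity $x^{-1/2}=\pi^{-1}\int_0^\infty y^{-1/2}(x+y)^{-1}dy$. For $t'>0$ it yields
$$\int\frac{d\nu(t)}{\sqrt{t+t'}}=\frac1\pi\int_0^\infty\prod_{t\in\mathcal T}\Big(1+\frac{y+t'}t\Big)^{-1}\frac{dy}{\sqrt y}\ \ge\ \frac1\pi\int_0^\infty e^{-3(y+t')}\frac{dy}{\sqrt y}>0,\tag{10}$$
since $\sum_{t\in\mathcal T}1/t<3$.

Let $\eta=\eta_0U^{-s-1/2}$ and
$$f_\pm=(1-\eta\|\nu\|)f_0+\eta\int\phi_{t/U^2}\,d(|\nu|\pm\nu)(t).$$
The variances $t/U^2$ lie in $[U^{-2},U^2]$, so (8) gives $|f_\pm|_s\le\sqrt L/2+C\eta_0$. For a small constant $\eta_0$, we therefore have $f_\pm\in\mathcal M^s(L)$ and $f_\pm\ge f_0/2$. The Fourier identity holds with $H_N(v)=2\eta_0\int e^{-tv^2/2}d\nu(t)$.

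Finally, $\theta(f_+)-\theta(f_-)=\langle f_++f_-,f_+-f_-\rangle$. By (10), every Gaussian component of $f_++f_-$ contributes positively to this product. The component $\phi_{1/U^2}$ has weight at least $2\eta$, so it contributes at least a constant times $\eta^2U=\eta_0^2U^{-2s}$. ∎

### 5.2. Proof of Theorem 3.1

**5.2.1. Upper bound.** The coefficients $\mathbb E\xi_{jk}(Y_1)=\int_{I_j}e_{jk}f^*$ form a vector $\mathbf b$. We have $\mathbb E\hat\theta_1=|\mathbf b|^2/\pi$ and $\theta(f)=\pi^{-1}\int_0^\infty (f^*)^2$.

The function $f^*(\zeta)=\int e^{-t\zeta^2/2}d\Pi(t)$ is analytic for $|\arg\zeta|<\pi/4$ and decreasing on $\mathbb R_+$. Consider the Bernstein ellipse of parameter $2$ around $[v,2v]$. On it and inside it, $\operatorname{Re}\zeta\ge7v/8$ and $|\operatorname{Im}\zeta|\le3v/8$, so $\operatorname{Re}\zeta^2\ge v^2/4$. Monotonicity and (7) then give
$$|f^*(\zeta)|^2\le f^*(v/2)^2\lesssim v^{-2s-1}.$$
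By A.3, the squared projection error on $I_j$ is $O(4^{-j^2}v_j^{-2s})$. These errors sum to $O(U^{-2s})$. Adding the integrals over $(0,v_J]$ and $(U,\infty)$, we find that the bias is $O(U^{-2s}+n^{-1})$.

Since $\gamma>1/2$, we have $\|f_Y\|_\infty\le\|f\|\|f_\varepsilon\|\lesssim1$. For real numbers $x_{jk}$, Plancherel's identity gives
$$\mathbb E\Big(\sum_{j,k}x_{jk}\xi_{jk}(Y_1)\Big)^2\lesssim\sum_j\int_{I_j}\frac{(\sum_kx_{jk}e_{jk})^2}{|f_\varepsilon^*|^2}\lesssim\sum_{j,k}(1+v_j)^{2\gamma}x_{jk}^2.$$
So the covariance matrix $\Sigma$ of $(\xi_{jk}(Y_1))$ is dominated by a constant times the diagonal matrix with entries $(1+v_j)^{2\gamma}$. Consequently
$$\operatorname{tr}\Sigma^2\lesssim\sum_{j\le J}j^2(1+v_j)^{4\gamma}\lesssim U^{4\gamma},\qquad\mathbf b^\top\Sigma\mathbf b\lesssim\int_0^U(1+u)^{2\gamma}f^*(u)^2du\lesssim U^{2(\gamma-s)_+}.$$
Hoeffding's decomposition gives
$$\pi^2\operatorname{Var}\hat\theta_1=\frac{2\operatorname{tr}\Sigma^2}{n(n-1)}+\frac4n\mathbf b^\top\Sigma\mathbf b.$$
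The risk is thus $O(U^{-4s}+U^{4\gamma}n^{-2}+U^{2(\gamma-s)_+}n^{-1})$, which is the stated bound.

**5.2.2. Lower bound.** Let $\Pi_1$ have density proportional to $t^{-q-1/2}$ on $[1,\infty)$. Since $2q>s+1$, (8) shows that $|f_{\Pi_1}|_s<\infty$. Take $f_0=(1-p)\phi_1+pf_{\Pi_1}$, with $p>0$ small enough for Lemma 5.1.

Integration over $t\in[1+x^2,2(1+x^2)]$ gives $f_0(x)\gtrsim(1+x^2)^{-q}$. The same bound holds for $f_0\star f_\varepsilon$, as one sees by restricting the convolution to a bounded set of positive noise probability.

Apply Lemma 5.1 with a fixed integer $N\ge q+\gamma+1$ and $U=n^{1/(2s+2\gamma)}$. The function $H_N$ vanishes to order at least $2N$ at $0$. By Plancherel's identity, Leibniz's rule and (A1),
$$\begin{aligned}\chi^2&\lesssim\int(1+y^2)^q\big((f_+-f_-)\star f_\varepsilon\big)^2(y)\,dy\\&\lesssim U^{-2s-1}\sum_{j\le q}\int|H_N^{(j)}(u/U)|^2|u|^{-2\gamma}du\lesssim U^{-2s-2\gamma}=\frac1n.\end{aligned}$$
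By A.2, $R_n\gtrsim U^{-4s}$. Together with $R_n\gtrsim1/n$, this proves the theorem. ∎

### 5.3. Proof of Theorem 3.2

**5.3.1. Upper bounds.** Let $V=(t+t')/2$, where $t,t'$ are independent with law $\Pi$. Then $f^*(u)^2=\mathbb Ee^{-Vu^2}$. Integrating in $u$ and using (7), we get
$$\theta(f)=\frac{\mathbb EV^{-1/2}}{2\sqrt\pi}\lesssim1,\qquad\mathbb EV^{-s-1/2}\lesssim1.$$
Set $\tau_v=\arctan\sqrt{v/\Lambda}$. Integration term by term gives
$$\int K(u)e^{-vu^2}du=\sqrt\pi\sum_jp_j\Lambda^j(\Lambda+v)^{-j-1/2}=\sqrt{\pi/v}\,P_N(\tau_v).$$

The function $P_N$ is the convolution on $\mathbb R$ of $\operatorname{sign}(\sin\tau)$ with $N\check\chi(N\tau)$. Here $\check\chi$, the inverse Fourier transform of $\chi$, is a Schwartz function of integral $1$. Hence, for $0<\tau<\pi/2$ and every $m>0$,
$$|1-P_N(\tau)|\le2\int_{|x|>N\tau}|\check\chi(x)|dx\le C_m(N\tau)^{-m}.$$
On $\{V\le\Lambda\}$ we use $\tau_V\ge(\pi/4)\sqrt{V/\Lambda}$ and the exponent $2s$. On $\{V>\Lambda\}$ we use $\tau_V\ge\pi/4$ and a large exponent $m$. Since $T$ is bounded by a power of $N$,
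$$\Big|\frac1{2\pi}\int K(f^*)^2-\theta(f)\Big|\lesssim(\Lambda/N^2)^s+N^{-m}\lesssim(NT^2)^{-s}.\tag{11}$$

It remains to bound the truncation error and the variance. By the Chebyshev recurrence, $\sin((k+1)\tau)/\sin\tau$ is a polynomial in $\cos\tau$ whose coefficients have absolute sum at most $3^k$. Thus $\sum_j|p_j|\lesssim3^N$. The inequalities $\Gamma(j+1/2)\ge\sqrt\pi\,2^{-j}j!$ and $x^j/j!\le2^je^{x/2}$ now give
$$|K(u)|\lesssim6^Ne^{-4Nu^2/T^2}.$$
Restricting the integral in (11) to $[-T,T]$ turns it into $\mathbb E\hat\theta_2$, and changes it by $O(Te^{-2N})$.

In both parts of the theorem, $|f_\varepsilon^*|^{-2}\lesssim n^{1/4}$ on $[-T,T]$. Moreover $\operatorname{Var}\hat Q(u)\le2/n$ and $6^N\le6n^{0.18}$. By Minkowski's inequality, the standard deviation of $\hat\theta_2$ is $O(Tn^{-0.07})$. The risk is therefore $O((NT^2)^{-2s})$, which gives both upper bounds.

**5.3.2. Lower bounds.** Apply Lemma 5.1 with $f_0=\phi_1$, $N=\lceil(8/\alpha)\log n\rceil$ and $U=eT\sqrt N$. In (i), now take $T=(2N/\mu)^{1/\delta}$. In (ii), fix $T\ge1$ such that $[-T,T]$ contains the support of $f_\varepsilon^*$.

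The transform $(f_+-f_-)^*$ is $O(1)$ everywhere and $O(e^{-N})$ on $[-T,T]$. In both cases $f_\varepsilon^*\in\mathbb L^2$ and $\int_{|u|>T}|f_\varepsilon^*|^2\lesssim e^{-N}$. So $\Delta=(f_+-f_-)\star f_\varepsilon$ satisfies $\|\Delta\|^2\lesssim e^{-N}$.

All mixing variances in the construction are at most $U^2$, so (A2) gives $\mathbb E|Y_1|^\alpha\lesssim U^\alpha$ under both hypotheses. Use the Cauchy-Schwarz inequality on $\{|y|\le e^{N/2}\}$ and Markov's inequality outside this set:
$$\int|\Delta|\lesssim e^{-N/4}+U^\alpha e^{-\alpha N/2}=o(1/n).$$
By A.2, $R_n\gtrsim U^{-4s}\asymp(NT^2)^{-2s}$. ∎

### 5.4. Tools for bounded variances

We treat two cases together. Put $B=b+\mu$.

- In **case G** (Theorem 3.3), let $D(t)=B$ and $\gamma=0$.
- In **case H** (Theorem 3.4), let $D(t)=b+t+2\mu$.

The map $x(t)=(b-t)/D(t)$ is decreasing on $[-b,b]$. Set $r=x(a)$ and $z=x(-a)$. Then $z<1$ exactly when $\mu>a$. In that event, $\Omega=\Omega(r,z)$ equals $\omega$ in case G and $\omega_-$ in case H.

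For a signed measure $\nu$ on $[a,b]$, let $\tilde\nu$ be the image of $D^{-1/2}\nu$ under $x$. This is a bijection onto the signed measures on $[0,r]$. Define
$$m_j(\nu)=\int x^jd\tilde\nu(x),\qquad G_\nu(w)=\int(w-x)^{-1/2}d\tilde\nu(x)\quad(w\ge z).$$
The identity $x(-t')-x(t)=D(b)(t+t')/(D(t)D(-t'))$ gives
$$C_\nu(t')=\Big(\frac{D(b)}{2\pi D(-t')}\Big)^{1/2}G_\nu(x(-t')),\qquad t'\in[a,b].\tag{12}$$
The prefactor is bounded above and away from zero.

**Lemma 5.2.** *Let $F(x)=\sum_jq_jx^j$ have real coefficients and be analytic near the closed unit disc. There is a statistic $\hat F$, linear in $F$, such that uniformly on $\mathcal G(a,b)$*
$$\mathbb E\hat F=\int Fd\tilde\Pi,\qquad\operatorname{Var}\hat F\lesssim\frac1n\sum_j(1+j)^{\gamma+1/2}q_j^2.$$

*Proof.* We take $\hat F=n^{-1}\sum_iS(Y_i)$ for a suitable function $S$. In case G, (2) gives the expansion, in $\mathbb L^2(\phi_B)$,
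$$\frac{f_\nu\star\phi_\mu}{\phi_B}(y)=\sqrt B\sum_j(-1)^j\sqrt{c_j}\,m_j(\nu)\,h_{2j}(y/\sqrt B).\tag{13}$$
Take $S(y)=B^{-1/2}\sum_j(-1)^jq_jc_j^{-1/2}h_{2j}(y/\sqrt B)$. Its mean is given by (13), and its second moment is bounded as required because $f_Y\lesssim\phi_B$.

In case H, let $\varphi_j^B=B^{-1/4}\varphi_j(\cdot/\sqrt B)$. By (2),
$$\langle f_\nu\star\phi_\mu,\varphi_{2j}^B\rangle=(B/\pi)^{1/4}(-1)^j\sqrt{c_j}\,m_j(\nu).\tag{14}$$
Put $E=(\pi/B)^{1/4}\sum_j(-1)^jq_jc_j^{-1/2}\varphi_{2j}^B$, and define a real function $S$ by
$$S^*(u)=E^*(u)e^{-\mu u^2/2}\big/\,\overline{f_\varepsilon^*(u)}.$$
Then $\langle S,f_Y\rangle=\langle E,f\star\phi_\mu\rangle=\int Fd\tilde\Pi$. By (3) and A.1, $\|S\|^2\lesssim\sum_j(1+j)^\gamma q_j^2/c_j$. We conclude with $f_Y\le(2\pi a)^{-1/2}$. ∎

**A conformal map.** On the upper half-plane, let
$$\psi(\zeta)=\kappa\int_r^\zeta\frac{dx}{\sqrt{x(x-r)(1-rx)}}.$$
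The root is positive on $(r,1/r)$, and $\kappa>0$ is chosen so that $\psi(0)=i\pi$. By the Schwarz-Christoffel theorem, $\psi$ maps the half-plane onto a rectangle. It sends $r,1/r,\infty,0$ to the vertices $0,2\ell,2\ell+i\pi,i\pi$, for some $\ell>0$. The substitution $x\mapsto1/x$ gives $\psi(1/\bar\zeta)=2\ell-\overline{\psi(\zeta)}$. So the unit semicircle is sent to the midline $\operatorname{Re}\psi=\ell$.

Put $\varrho=e^\ell$. By reflection, $\Phi=e^\psi$ extends to a conformal map of $\mathbb C\setminus([0,r]\cup[1/r,\infty))$ onto $\{1<|v|<\varrho^2\}$, with the following properties.

- On the unit circle $|\Phi|=\varrho$, and outside it $|\Phi|>\varrho$.
- If $z<1$, then $\Phi(z)=\varrho^\Omega$.
- On the two sides of $[0,r]$ the boundary values are $e^{\pm i\vartheta(x)}$, where $\vartheta$ decreases from $\pi$ to $0$.

The function $F_k=(\Phi^k+\Phi^{-k})/2$ is continuous across $[0,r]$, where it equals $\cos k\vartheta$. It is therefore analytic for $|\zeta|<1/r$, with real Taylor coefficients $q_j$. On the unit circle its $m$-th derivative is $O((1+k)^m\varrho^k)$. Parseval's identity gives $\sum_j(1+j)^{2m}q_j^2\lesssim(1+k)^{2m}\varrho^{2k}$ for integers $m\ge0$, and Hölder's inequality extends this to real $m\ge0$. Lemma 5.2 yields
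$$\operatorname{Var}\hat F_k\lesssim(1+k)^{\gamma+1/2}\varrho^{2k}/n.\tag{15}$$

Let $\lambda$ be the probability measure on $[0,r]$ under which $\vartheta$ is uniform on $[0,\pi]$. If $g$ is analytic near $[0,r]$, then
$$\int gF_k\,d\lambda=\frac1{2\pi i}\oint g(\zeta)\Phi(\zeta)^{-k-1}\Phi'(\zeta)\,d\zeta\tag{16}$$
on a positively oriented contour around $[0,r]$. This follows by substituting $v=\Phi(\zeta)$ and letting $|v|\downarrow1$.

**Lemma 5.3.** *Assume $z<1$, and let $d_k(w)=\int(w-x)^{-1/2}F_k(x)d\lambda(x)$. Uniformly in $k\ge0$ and $w\ge z$, we have $d_k(w)=A_k(w)+O(\varrho^{-k})$, where*
$$0\le A_k(w)\lesssim(1+k)^{-1/2}\varrho^{-\Omega k},\qquad A_k(z)\asymp(1+k)^{-1/2}\varrho^{-\Omega k}.$$

*Proof.* Move the contour in (16) to the unit circle, together with the two sides of the cut $[w,1]$ if $w<1$. The circle contributes $O(\varrho^{-k})$, since $\oint|w-\zeta|^{-1/2}|d\zeta|$ is bounded in $w$. On the upper and lower sides of the cut, $(w-\zeta)^{-1/2}=\pm i(x-w)^{-1/2}$. So the cut contributes
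$$A_k(w)=\frac1\pi\int_w^1\frac{e^{-k\psi(x)}\psi'(x)}{\sqrt{x-w}}\,dx,$$
and we set $A_k(w)=0$ for $w\ge1$. The bounds follow from $\psi'\asymp1$ on $[z,1]$ and $e^{\psi(z)}=\varrho^\Omega$. ∎

### 5.5. Proofs of Theorems 3.3 and 3.4

By (5) and (12), the upper bounds reduce to estimating $G_\Pi$ in the supremum norm on $[z,\infty)$.

For the lower bounds, we choose a signed measure $\nu$ on $[a,b]$ with total mass zero and $\|\nu\|\lesssim1$. We then set $f_\pm=f_{\Pi_\pm}$, where
$$\Pi_\pm=\frac{\delta_a+\delta_b+|\nu|\pm\nu}{2+\|\nu\|}.$$
By (4) and (12), the gap $\theta(f_+)-\theta(f_-)$ is the integral of $G_\nu$ against a positive measure on $[z,\infty)$. This measure has bounded total mass, and its atom at $z$ is bounded away from zero. In case G, the atom of $\Pi_-$ at $b$ gives $f_-\star\phi_\mu\gtrsim\phi_B$. Hence (13) implies
$$\chi^2\lesssim\sum_jc_jm_j(\nu)^2.\tag{17}$$

**5.5.1. Upper bounds for $\mu>a$.** The cosine expansion in $\vartheta$ reads $(w-x)^{-1/2}=d_0(w)+2\sum_{k\ge1}d_k(w)F_k(x)$ on $[0,r]$. Define
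$$\hat G=d_0\hat F_0+2\sum_{k=1}^Nd_k\hat F_k.$$
Since $|F_k|\le1$ on $[0,r]$ and $0<\Omega<1$, Lemma 5.3 and (15) give
$$\begin{aligned}\big(\mathbb E\|\hat G-G_\Pi\|_\infty^2\big)^{1/2}&\lesssim\frac1{\sqrt n}\sum_{k\le N}(1+k)^{\gamma/2-1/4}\varrho^{(1-\Omega)k}+\sum_{k>N}k^{-1/2}\varrho^{-\Omega k}\\&\lesssim N^{-1/2}\varrho^{-\Omega N}\Big(1+\sqrt{N^{\gamma+1/2}\varrho^{2N}/n}\Big).\end{aligned}$$
Choose $N$ with $N^{\gamma+1/2}\varrho^{2N}\asymp n$. Then $N\asymp\log n$, and the risk of $\hat\theta_3$ is $O(n^{-\Omega}(\log n)^{(\gamma+1/2)\Omega-1})$. This is the required bound in both cases.

**5.5.2. Lower bounds for $\mu>a$.** Take $\tilde\nu=F_N\lambda-\sigma\delta_0$, with $\sigma$ chosen so that $\nu$ has total mass zero. In case G, $\sigma=0$. In case H, $D=2B/(1+x)$, so
$$\sigma=\int(1+x)^{-1/2}F_N\,d\lambda=O(\varrho^{-N}).$$
The last bound follows from (16) on the unit circle, where the singularity at $-1$ is integrable.

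Thus $\|\nu\|\lesssim1$ and $G_\nu=A_N+O(\varrho^{-N})$. Since $A_N\ge0$, Lemma 5.3 gives, for large $N$,
$$\theta(f_+)-\theta(f_-)\gtrsim N^{-1/2}\varrho^{-\Omega N}.\tag{18}$$
By (16), the moments of $F_N\lambda$ are Fourier coefficients of $\Phi^{-N-1}\Phi'$ on the unit circle. The correction $\sigma\delta_0$ changes only $m_0$. Bessel's inequality therefore gives
$$\sum_jm_j(\nu)^2\lesssim\varrho^{-2N}.\tag{19}$$

*Case G.* Fix $R\in(1,1/r)$ and let $\varrho_1>\varrho$ be the minimum of $|\Phi|$ on $|\zeta|=R$. Moving the contour to this circle gives $|m_j(\nu)|\lesssim R^j\varrho_1^{-N}$.

Choose $c>0$ with $R^c<\varrho_1/\varrho$. In (17), the terms with $j\le cN$ sum to $o(N^{-1/2}\varrho^{-2N})$. For the other terms, $c_j\lesssim N^{-1/2}$, and (19) applies. Hence $\chi^2\lesssim N^{-1/2}\varrho^{-2N}$. Take $N^{1/2}\varrho^{2N}\asymp n$. By (18) and A.2,
$$R_n\gtrsim n^{-\omega}(\log n)^{\omega/2-1}.$$

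*Case H, with the noise (6).* This noise is the sum of independent Gaussian and symmetric Gamma variables and, with probability $\beta$, an independent Cauchy variable. (The Gamma term is absent if $\gamma=0$.) It satisfies (3), because the last factor in (6) lies in $[1-\beta,1]$.

The Cauchy component gives $(f_-\star f_\varepsilon)(y)\gtrsim(1+y^2)^{-1}$. The function $e^{\mu u^2/2}f_\varepsilon^*(u)$ is bounded and Lipschitz. By Plancherel's identity, A.1 and (14),
$$\chi^2\lesssim\int(1+y^2)(f_\nu\star f_\varepsilon)^2\lesssim\int(1+y^2)(f_\nu\star\phi_\mu)^2\lesssim\sum_j(1+j)^{1/2}m_j(\nu)^2.$$
Use (19) for $j\le CN$ and $|m_j(\nu)|\le r^j$ for $j>CN$, with $C$ large. This gives $\chi^2\lesssim N^{1/2}\varrho^{-2N}$. Take $\varrho^{2N}\asymp nN^{1/2}$. By (18) and A.2,
$$R_n\gtrsim n^{-\omega_-}(\log n)^{-\omega_-/2-1}.$$

**5.5.3. Upper bounds for Gaussian noise with $\mu\le a$.** Here $z\ge1$. Choose $N\asymp\log n$ with $r^N\le1/n$. Let $\hat G(w)$ be the statistic of Lemma 5.2 for the Taylor polynomial $\sum_{j\le N}c_jw^{-j-1/2}x^j$. Its bias is $O(1/n)$, uniformly in $w\ge1$. Put $Z=\hat G-\mathbb E\hat G$.

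If $z>1$, the triangle inequality gives
$$\big(\mathbb E\|Z\|_\infty^2\big)^{1/2}\lesssim n^{-1/2}\sum_jc_j(1+j)^{1/4}z^{-j}\lesssim n^{-1/2}.$$
This matches the lower bound of Section 5.1.

If $z=1$, we use $\|Z\|_\infty\le\int_1^\infty|Z'|$, which holds because $Z$ vanishes at infinity. By Lemma 5.2,
$$n\,\mathbb EZ'(w)^2\lesssim\sum_{j\le N}(1+j)^{3/2}w^{-2j-3}\lesssim w^{-3}\Big(N\wedge\frac w{w-1}\Big)^{5/2}.$$
The square root of the right-hand side has integral $O(N^{1/4})$ over $(1,\infty)$. By Minkowski's inequality, the risk is $O(\sqrt{\log n}/n)$.

**5.5.4. Lower bound for Gaussian noise with $\mu=a$.** Let $x_i=ir/M$ for $0\le i\le M$, and let $L_i$ be the Lagrange polynomials of these nodes. Choose an integer $M\asymp\log n$ with $(2e/r)^M\le\sqrt n$, and put
$$\tilde\nu=\eta\Big(\sum_iL_i(1)\delta_{x_i}-\delta_0\Big),\qquad\eta=n^{-1/2}M^{-1/4}.$$
The total mass is zero. Also $\|\nu\|\lesssim1$, since
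$$\sum_i|L_i(1)|\le\sum_i\frac{(M/r)^M}{i!\,(M-i)!}\le(2e/r)^M.$$

The interpolant of $x\mapsto(1-ux)^{-1}$ at these nodes, evaluated at $x=1$, is
$$\sum_i\frac{L_i(1)}{1-ux_i}=\frac1{1-u}\Big(1-\prod_i\frac{u(1-x_i)}{1-ux_i}\Big)=\sum_{j\ge0}\mathbb P(S>j)u^j,\qquad|u|<1.$$
Here $S$ is a sum of $M+1$ independent geometric variables on $\{1,2,\dots\}$, with success probabilities $1-x_i$. So $m_j(\nu)=\eta\,\mathbb P(S>j)$ for $j\ge1$. Moreover $S\ge M+1$ and $\mathbb ES\le(M+1)/(1-r)$. By (17),
$$\chi^2\lesssim\eta^2\Big(\sum_{j\le M}c_j+c_M\mathbb ES\Big)\lesssim\eta^2\sqrt M=1/n.$$
The function $G_\nu(w)=\sum_jc_jm_j(\nu)w^{-j-1/2}$ is nonnegative on $[1,\infty)$, and $G_\nu(1)\ge\eta\sum_{j=1}^Mc_j\gtrsim\eta\sqrt M$. By A.2, $R_n\gtrsim\eta^2M\asymp\sqrt{\log n}/n$. ∎

### 5.6. Proof of Proposition 3.5

In the complex $t$-plane, the set $\{|x(t)|<1\}$ is the disc $|t-b|<b+\mu$ in case G and the half-plane $\operatorname{Re}t>-\mu$ in case H. The function $\log|\Phi(x(t))|/\log\varrho$ is bounded and harmonic in this domain minus $[a,b]$. It equals $0$ on $[a,b]$, $1$ on the outer boundary, and $\Omega$ at $t=-a$. The disc is strictly contained in the half-plane, so the maximum principle gives $\omega_-<\omega<1$.

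Now remove $[a,\infty)$ from the half-plane. The bounded harmonic function with boundary values $0$ on this slit and $1$ on the vertical line is $\frac2\pi\operatorname{Re}\arccos\frac{t+\mu}{a+\mu}$. Comparison at $t=-a$ gives $\omega_-\ge4\tau/\pi$, where $\tau=\arctan\sqrt{a/\mu}\in(0,\pi/4)$. Finally, $2a/(a+\mu)=1-\cos2\tau<4\tau/\pi$, by strict convexity of $1-\cos2\tau$ on $[0,\pi/4]$. ∎

## Appendix A. Standard results

**A.1. Hermite embedding** (Bongioanni and Torrea, 2006). For $s\ge0$ and real $g\in\mathbb L^2(\mathbb R)$,
$$\int(1+u^2)^s|g^*(u)|^2du+\int(1+x^2)^sg(x)^2dx\le C_s\sum_j(1+j)^sa_j(g)^2.$$

**A.2. Two-point bound** (Tsybakov, 2009, Section 2.2 and Theorem 2.2). Let $f_\pm\in\mathcal F$. If $n\chi^2\le C$, or if $n\int|(f_+-f_-)\star f_\varepsilon|\le1$, then
$$R_n(\mathcal F)\ge c\,(\theta(f_+)-\theta(f_-))^2,$$
where $c>0$ depends only on $C$.

**A.3. Bernstein's theorem** (Trefethen, 2013, Theorem 8.2). Let $g$ be analytic and bounded by $M$ inside the ellipse with foci $\pm1$ whose semi-axes sum to $\rho>1$. For every $d\ge0$, some polynomial of degree at most $d$ is within $2M\rho^{-d}/(\rho-1)$ of $g$ on $[-1,1]$.
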